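\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pl}{\underline{P}}

\title{Exact Probabilistic Satisfaction of Temporal Logic Constraints in Every Episode with Polylogarithmic Regret via Randomly Timed Policy-Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent that learns to collect reward in an unknown Markov decision process and must satisfy a bounded temporal logic formula with a desired probability in each episode. Lin, Y\"uksel, Yaz{\i}c{\i}o\u{g}lu and Aksaray meet this requirement with high confidence, using a switching rule whose regret can be linear in the number $K$ of episodes. Safe exploration methods for constrained decision processes reduce the regret to order $\sqrt K$. We give a switching algorithm whose satisfaction probability is at least the threshold in every episode, with no confidence level and no slack. For all but finitely many thresholds, its expected regret against the best constrained policy is $O(\log K)$ when episodes are reset, which is optimal. It is $O(\log^2K)$ without resets, provided the agent can return to a home state. For every threshold it is $\tilde O(\sqrt K)$. The main idea is to randomize the timing of a feedback rule, which turns a bounded cumulative deficit into a deficit of order $1/j$ in episode $j$. Lower bounds show that neither the known safety margin nor the exclusion of exceptional thresholds can be dropped.
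\end{abstract}

\section{Introduction}

A robot that improves through reinforcement learning (RL) often has a mission to perform while it learns, such as a delivery with a deadline. Bounded temporal logic (BTL) describes such missions. When motion is noisy, a natural requirement is that each episode, including the first, completes the mission with probability at least a threshold $\alpha=Pr_{des}$. We ask how much reward this requirement costs.

Shielding \cite{alshiekh} and action pruning \cite{aksaray} enforce temporal logic constraints by restricting the actions of the learner. Lin et al.\ \cite{lin} instead switch at random between a reward-maximizing learner and a policy $\pi^\epsilon_{GO}$ built from prior knowledge. Their main result, Theorem 3, says that each episode meets the threshold with high confidence if $\pi^\epsilon_{GO}$ does. The confidence comes from a Wilson interval, and they point out that the threshold is not guaranteed to be met always. They prove no reward guarantee. Optimal planning with switching policies is treated in \cite{xuan}. For general constrained Markov decision processes (MDPs) with a strictly feasible baseline, the algorithms of \cite{liu,bura,yu,stradi,zuo} keep every episode feasible on an event of high probability and have regret $\tilde O(\sqrt K)$. The most recent of these, by Zuo and Stradi \cite{zuo}, has optimal worst-case dependence on $K$ and on the safety margins, up to logarithms. Logarithmic regret is known for bandits with knapsacks \cite{flajolet,kumar}, where the constraint is cumulative. It is also known for constrained MDPs when a logarithmic cumulative violation is allowed \cite{jiang}. These results do not protect individual episodes. The instance-dependent bounds of \cite{stepwise} concern step-wise constraints, and not the probability of a trajectory event.

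We prove that the threshold can be met exactly in every episode with polylogarithmic regret (Theorem~\ref{thm:main}). To our knowledge, no regret bound of this order was known under a per-episode probability constraint. The algorithm records its satisfaction deficit and repays it by switching between two near-optimal policies. It also inserts trial runs of random length whose data are discarded. These spread out the starting times of all later runs, so that only a small part of the deficit can fall on any given episode. Occasional use of the baseline covers that part.

Several ingredients are borrowed. These are the optimistic sink \cite{rmax}, the optimistic linear program \cite{efroni}, the rule for mixing with a baseline and its cost accounting \cite{stradi,zuo}, clipping of confidence widths \cite{simchowitz}, steering a budget within an optimal basis \cite{flajolet,kumar}, and exponential drift bounds \cite{hajek}. Our contribution is the passage from cumulative control to an exact per-episode guarantee at polylogarithmic cost, including the case of unknown gaps and no resets.

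\section{Preliminaries: Bounded Temporal Logic}

The truth of a BTL formula $\phi$ with time bound $T\ge1$ is determined by the labels along a trajectory $s_0,\dots,s_T$. As in \cite{lin}, we only use that $\phi$ is recognized by a deterministic finite automaton. This covers Time Window Temporal Logic and its temporal relaxations \cite{twtl}. We denote the state set of the automaton by $Q$.

We write $z_+=\max(z,0)$, and $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. To \emph{shrink} a number $z$ by $a>0$ is to replace it by $\mathrm{sign}(z)(|z|-a)_+$.

\section{Problem Statement}

Let $(S,A,P,R,l)$ be a finite labeled MDP with known labeling $l$. The transition kernel $P$ and the reward $R:S\to[0,1]$ are unknown, and $R(s)$ is observed on entering $s$. Each state-action pair has at most $\Gamma$ successors, where $\Gamma\le|S|$ is known. Put
\[
D=\Gamma|S||A|T .
\]
An episode has $T$ transitions. Its return is $\sum_{t=1}^T\omega_tR(s_t)$, for known weights $\omega_t\ge0$ with sum at most one, such as normalized discount factors. We denote the initial state of episode $j\ge1$ by $\sigma_j$, its return by $r_j$, and the indicator that it satisfies $\phi$ by $Y_j$.

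The state $\sigma_{j+1}$ is drawn from a fixed kernel applied to the last state of episode $j$. This includes the setting of \cite{lin}, where each episode starts where the previous one stopped. It also includes the usual episodic setting \emph{with resets}, where every $\sigma_j$ equals a fixed state $s^\circ$.

For a policy $\pi$ and an initial state $s$, let $c_s(\pi)$ be the probability of satisfying $\phi$ and $v_s(\pi)$ the expected return. Let $\Pi$ be the finite set of deterministic policies $\{0,\dots,T-1\}\times S\times Q\to A$. A \emph{mixture} draws one policy at the start of the episode. Every randomized history-dependent policy has the same pair $(c_s,v_s)$ as some mixture over $\Pi$ \cite{altman}. The best constrained value is
\[
V_s=\max\{v_s(\pi):c_s(\pi)\ge\alpha\},
\]
where the maximum is over all policies. Initial states $s$ always range over those that can occur.

\begin{problem}
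Given $\phi$ and $\alpha\in(0,1)$, design a learning algorithm such that
\begin{equation}\label{eq:goal}
\Pr(Y_j=1)\ge\alpha\qquad\text{for every }j\ge1,
\end{equation}
and such that $\Reg(K)=\E\sum_{j=1}^K(V_{\sigma_j}-r_j)$ is small for every $K$.
\end{problem}

Requirement \eqref{eq:goal} is the constraint in Problem 1 of \cite{lin}, with the probability taken over both the environment and the algorithm. We measure reward by episodic regret, in place of the infinite-horizon objective stated there. We also track
\[
p_j=\Pr(Y_j=1\mid\text{everything before episode $j$, and }\sigma_j).
\]
The high-confidence guarantees of earlier work concern the event $p_j\ge\alpha$.

\section{Proposed Algorithm}

The algorithm switches among a fixed baseline and two policies computed from data. We describe these first and then the switching rule.

\subsection{Policy for Constraint Satisfaction}

\begin{assumption}\label{as:margin}
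The agent knows a policy $\pi_0$ and a margin $\gamma>0$ such that $c_s(\pi_0)\ge\alpha+\gamma$ for all $s$.
\end{assumption}

\begin{assumption}\label{as:home}
The agent knows a state $s^\circ$ and $\kappa\in(0,1]$ such that, after an episode of $\pi_0$ from any initial state, the next episode starts at $s^\circ$ with probability at least $\kappa$.
\end{assumption}

Assumption~\ref{as:margin} is the strict form of the hypothesis of \cite[Theorem 3]{lin}, and the lower bounds computed there can certify it for $\pi^\epsilon_{GO}$. Section~\ref{sec:cases} shows that a known margin is needed.

With resets, Assumption~\ref{as:home} holds with $\kappa=1$. Without resets, suppose that $\pi^\epsilon_{GO}$ has margin $2\gamma$, and that some known policy ends the episode at $s^\circ$ with probability at least $\kappa_0>0$. An example is a policy that drives to the base and waits. Use that policy with probability $\gamma$ and $\pi^\epsilon_{GO}$ otherwise. Since $(1-\gamma)(\alpha+2\gamma)\ge\alpha+\gamma$, both assumptions hold with $\kappa=\gamma\kappa_0$.

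\subsection{Policies for Reward Maximization}

To treat binding and non-binding constraints together, we let the agent waive the credit for an episode.

\begin{definition}[Options and Gaps]
An \emph{option} is a pair $o=(\pi,\chi)\in\Pi\times\{0,1\}$. It follows $\pi$ and earns credit $\chi Y$, where $Y$ indicates satisfaction. Set $v_s(o)=v_s(\pi)$ and $c_s(o)=\chi c_s(\pi)$. By linear programming duality we can fix $\lambda_s\ge0$ such that the \emph{gap}
\[
g_s(o)=V_s-v_s(o)-\lambda_s\big(c_s(o)-\alpha\big)
\]
is nonnegative for every option. All these functions extend linearly to mixtures of options.
\end{definition}

The gap of $\pi_0$ is nonnegative, so $\lambda_s\le1/\gamma$.

\begin{definition}[Regular Threshold]
The threshold $\alpha$ is \emph{regular} if there are no $s$ and $\pi\in\Pi$ with $c_s(\pi)=\alpha$ and $v_s(\pi)=V_s$. In that case the numbers
\[
d=\min\{|c_s(o)-\alpha|:g_s(o)=0\},\qquad
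\Delta=\min\big(\{1\}\cup\{g_s(o):g_s(o)>0\}\big),
\]
where $s$ and $o$ both vary, lie in $(0,1]$.
\end{definition}

Each MDP has only finitely many irregular thresholds, since they are among the numbers $c_s(\pi)$. Regularity allows ties between optimal policies. The agent is not given $d$ or $\Delta$, and is not told whether $\alpha$ is regular.

\begin{definition}[Optimistic Model]
Consider a data set with counts $n(s,a)$ and empirical kernel $\hat P$, and a parameter $\iota\ge1$. Define
\[
\Pl(s'|s,a)=\Big(\hat P(s'|s,a)-\sqrt{2\iota\hat P(s'|s,a)/n(s,a)}\Big)_+,
\qquad \beta(s,a)=1-\sum_{s'}\Pl(s'|s,a),
\]
with $\Pl(\cdot|s,a)=0$ if $n(s,a)=0$. The \emph{optimistic model} moves according to $\Pl$ and sends the remaining mass $\beta$ to an absorbing sink. The sink has reward one and counts as satisfying $\phi$. An episode is \emph{valid} if $\Pl\le P$ entrywise at its start.
\end{definition}

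Apart from the sink, this model only enters states whose rewards have been observed. Since $\beta=\sum_{s'}\min(\hat P,\sqrt{2\iota\hat P/n})$, the inequality $\sqrt{\hat P}\ge\hat P$ and Cauchy--Schwarz give
\begin{equation}\label{eq:beta}
\min\big(1,\sqrt{2\iota/n(s,a)}\big)\le\beta(s,a)\le\sqrt{2\Gamma\iota/n(s,a)} .
\end{equation}
For $\theta\in(0,1]$, the \emph{clipped uncertainty} of an episode is
\[
X^\theta=\sum_{t=0}^{T-1}\big(\beta(s_t,a_t)-\theta/T\big)_+ .
\]

\begin{lemma}\label{lem:est}
Suppose an initially empty data set is updated after each of at most $n$ episodes, and the inclusion of an episode is decided before it is played.
\begin{enumerate}
\item[(a)] For fixed $\iota$, the probability that $\Pl\le P$ ever fails is at most $Dne^{-\iota}$.
\item[(b)] If all these episodes use parameters at most $\iota$, their values of $X^\theta$ sum to at most $3D\iota/\theta$.
\end{enumerate}
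\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Fix the initial state and drop it from the notation. For a mixture $\nu$ of options, let $c^+(\nu)$, $v^+(\nu)$ and $b(\nu)$ be its expected credit, expected return and probability of reaching the sink in the optimistic model. The agent computes
\begin{equation}\label{eq:lp}
\mu\in\arg\max\{v^+(\nu):c^+(\nu)=\alpha\}.
\end{equation}
If this is infeasible, it solves \eqref{eq:lp} with $\Pl$ replaced by zero, which is feasible and gives $b(\mu)=1$.

In occupancy measures, \eqref{eq:lp} is a linear program of size polynomial in $|S|,|Q|,|A|,T$. It adds one equation to the occupancy polytope, so a vertex solution lies on an edge of that polytope. We therefore choose $\mu$, by a fixed rule, to be supported on two options $o_-,o_+$, possibly equal, with $c^+(o_-)\le\alpha\le c^+(o_+)$. Put
\[
b=b(\mu),\qquad w=\min\{\alpha-c^+(o_-),\;c^+(o_+)-\alpha\}.
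\]

\begin{lemma}\label{lem:one}
In a valid episode the following hold.
\begin{enumerate}
\item[(a)] Every mixture satisfies $0\le c^+(\nu)-c(\nu)\le b(\nu)$ and $0\le v^+(\nu)-v(\nu)\le b(\nu)$.
\item[(b)] $c(\mu)\ge\alpha-b$, $\;v(\mu)\ge V-b$, and $g(\mu)\le2b/\gamma$.
\item[(c)] If the agent plays each option $o$ with probability at least $y\mu(o)$, then $\E X^\theta\ge y(b-\theta)_+$.
\item[(d)] If $\alpha$ is regular and $b\le\gamma d\Delta/8$, then $w\ge d/2$ and $g(\mu)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate the optimistic trajectory from the true one by diverting each transition $(s,a,s')$ to the sink with probability $1-\Pl(s'|s,a)/P(s'|s,a)$. A diversion raises the credit and the return by amounts in $[0,1]$, which proves (a). A union bound gives $b(\nu)\le\E^\nu\sum_t\beta(s_t,a_t)\le\theta+\E^\nu X^\theta$, which proves (c).

An optimal constrained policy has $c^+\ge\alpha$ and $v^+\ge V$. Waiving its credit with a suitable probability makes it feasible in \eqref{eq:lp}. Thus $v^+(\mu)\ge V$, and (b) follows from (a) and $1+\lambda\le2/\gamma$.

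For (d), let $o$ be the supporting option with $|c^+(o)-\alpha|=w$. Its weight is at least $1/2$, so $g(o)\le4b/\gamma<\Delta$ and $b(o)\le2b\le d/4$. Hence $g(o)=0$, so $|c(o)-\alpha|\ge d$, and $w\ge d/2$ by (a). Both weights of $\mu$ are at least $w$. Therefore $g(o_\pm)\le4b/(\gamma d)<\Delta$, and both gaps vanish.
\end{proof}

\begin{definition}[Cautious Policy]
For $\eta\in(0,\gamma]$, the \emph{cautious policy} follows $\mu$ with probability $y=(\gamma-\eta/2)/(\gamma+b)$, and follows $\pi_0$ otherwise.
\end{definition}

In a valid episode, it satisfies $\phi$ with probability at least
\begin{equation}\label{eq:cautious}
y(\alpha-b)+(1-y)(\alpha+\gamma)=\alpha+\eta/2 .
\end{equation}
This is the mixing rule of \cite{stradi,zuo} with a small surplus added. The next result is a routine consequence. We record it because it already gives \eqref{eq:goal} and does not use Assumption~\ref{as:home}.

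\begin{theorem}\label{thm:warm}
Let Assumption~\ref{as:margin} hold. In episode $j$, use the cautious policy with all past data, $\eta=\gamma/j^2$ and $\iota=\iota_j=\log(2Dj^3/(\delta\gamma))$, where $\delta\in(0,1)$. Then \eqref{eq:goal} holds, $\Pr(p_j\ge\alpha\text{ for all }j)\ge1-\delta$, and $\Reg(K)\lesssim\gamma^{-1}\sqrt{DK\iota_K}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:est}(a), episode $j$ is invalid with probability at most $\delta\gamma/(2j^2)$. This is less than the surplus in \eqref{eq:cautious}, and its sum over $j$ is less than $\delta$. The first two claims follow.

A valid episode has expected regret at most $1-y+yb\le3yb/\gamma+j^{-2}$. Lemmas~\ref{lem:one}(c) and \ref{lem:est}(b) then give $\Reg(K)\lesssim(K\theta+D\iota_K/\theta)/\gamma$. Take $\theta=\sqrt{D\iota_K/K}$ if this is at most one, and use $\Reg(K)\le K$ otherwise.
\end{proof}

\subsection{A Randomly Timed Switching Algorithm}

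The cautious policy loses reward of order $b/\gamma$ in every episode. To avoid this loss once $b$ is small, we keep a \emph{ledger} $Z\in\mathbb R^S$, whose entry $Z^s$ is the satisfaction deficit at initial state $s$.

If $w\ge2\eta$, let $\mu_\uparrow$ and $\mu_\downarrow$ be the mixtures of $o_-$ and $o_+$ with $c^+(\mu_\uparrow)=\alpha+\eta$ and $c^+(\mu_\downarrow)=\alpha-\eta$. The weights of a two-point mixture are proportional to the distances from its mean to the opposite endpoints, so
\begin{equation}\label{eq:weights}
\tfrac12\mu\le\mu_\uparrow,\mu_\downarrow\le\tfrac32\mu .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{A run of planned length $n$ with parameters $\eta,\rho,\iota$}\label{alg:run}
\KwIn{a data set; the run starts at $s^\circ$}
$Z\leftarrow0$\;
\For{$i=1,\dots,n$}{
Observe the initial state $s$ and compute $\mu,b,w$ from the data\;
\uIf{an independent coin with success probability $\rho$ succeeds}{
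(\emph{reserve}) follow $\pi_0$\;}
\uElseIf{$b>\eta/4$}{
(\emph{cautious}) follow the cautious policy and shrink $Z^s$ by $\eta/2$\;}
\uElseIf{$w\ge2\eta$}{
(\emph{balanced}) draw $(\pi,\chi)$ from $\mu_\uparrow$ if $Z^s>0$, and from $\mu_\downarrow$ otherwise\;
Follow $\pi$, observe $Y$, and set $Z^s\leftarrow Z^s+\alpha-\chi Y$\;}
\Else{
(\emph{closing}) follow $\pi_0$ and shrink $Z^s$ by $\gamma/2$; repeat, for this same entry and beyond $n$ episodes if needed, until $Z^s=0$\;
End the run and the current stage\;}
Add the episode to the data\;}
\end{algorithm}

Runs are grouped into \emph{rounds} $k\ge0$, and rounds into \emph{stages} $m\ge0$. Let $\Lambda(x)=1$ with resets, and $\Lambda(x)=|S|(2+\log x)$ otherwise. On $[1,\infty)$ the function $\Lambda$ is nondecreasing and $\Lambda(x)/\sqrt x$ is nonincreasing. Round $k$ of stage $m$ uses
\begin{gather*}
\eta=\eta_m=2^{-m}\eta_0,\qquad x_k=(1+\kappa/2)^k,\qquad N_k=\lceil x_k\rceil,\\
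\psi_m(x)=\frac{2^{17}\Lambda(x)}{\gamma\kappa^3\eta_m x},\qquad \rho=\min\{1,\psi_m(x_k)\},\\
\delta_k=\frac{\delta\eta\kappa}{12x_k},\qquad
\iota=\log\frac{D(N_0+\dots+N_k)}{\delta_k}.
\end{gather*}
To \emph{go home} is to follow $\pi_0$ for one episode, and then again until the next initial state is $s^\circ$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Randomly timed switching}\label{alg:main}
\KwIn{$\pi_0,\gamma,s^\circ,\kappa$; a tolerance $\eta_0\in(0,\gamma]$; $\delta\in(0,1)$}
\For{stage $m=0,1,\dots$}{
Empty the stored data and go home\;
\For{round $k=0,1,\dots$, until some run ends the stage}{
Draw $U_k$ uniformly from $\{1,\dots,N_k\}$\;
(\emph{trial run}) Execute Alg.~\ref{alg:run} with $n=U_k$ on a copy of the stored data\;
Discard the copy and go home\;
(\emph{main run}) Execute Alg.~\ref{alg:run} with $n=N_k$ on the stored data\;
Keep the updated data and go home\;}}
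\end{algorithm}

Only main runs contribute to learning. Trial runs randomize the times at which later runs begin, and they earn reward just as main runs do. A stage ends when $\eta$ appears too large for the instance, and the algorithm then restarts with $\eta/2$.

An episode of a run is \emph{ordinary} if closing has not begun in an earlier episode. The other episodes do not use the data, and we count them as valid. A run is valid if all its episodes are. Apply Lemma~\ref{lem:est}(a) to the earlier main runs followed by a given run of round $k$. That run is then invalid with probability at most $\delta_k$. Since $\sum_k1/x_k\le3/\kappa$,
\begin{equation}\label{eq:invalid}
\Pr(\text{stage $m$ has an invalid episode}\mid\text{stage $m$ starts})\le\delta\eta_m/2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:margin} and \ref{as:home} hold, and put $L=\log\big(eDK/(\delta\kappa\eta_0)\big)$. Alg.~\ref{alg:main} has the following properties.
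\begin{enumerate}
\item[(i)] $\Pr(Y_j=1)\ge\alpha$ for every $j\ge1$, whatever the values of $\delta$ and $\eta_0$.
\item[(ii)] With probability at least $1-\delta$, we have $p_j\ge\alpha-2\eta_0$ for all $j$ simultaneously.
\item[(iii)] For every $K$,
\[
\Reg(K)\lesssim\frac{L^{3/2}\sqrt{DK}}{\gamma}+\frac{\Lambda(K)L}{\gamma\kappa^4}\Big(\sqrt{TK}+\frac1{\eta_0}\Big).
\]
\item[(iv)] If $\alpha$ is regular and $\theta_*=\min\{\gamma d\Delta,\eta_0\}/32$, then for every $K$,
\[
\Reg(K)\lesssim\frac{L}{\gamma\theta_*}\Big(D\log\frac1{\theta_*}+\frac{\Lambda(K)}{\kappa^4}\Big).
\]
On a fixed instance this is $O(\log K)$ with resets and $O(\log^2K)$ without them.
\end{enumerate}
\end{theorem}

With resets, (i) says that the law of each episode is that of a feasible policy. Each episode then has nonnegative expected regret, so (iv) involves no cancellation between the terms of $\Reg(K)$.

The proof uses two lemmas, both about a single stage started from an arbitrary state. For a run, let $Z_i$ be its ledger after $i$ episodes, held constant once the run is over. Let $I_i$ indicate that its first $i$ episodes are valid. Put $u=\eta/4$.

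\begin{lemma}[The ledger stays small]\label{lem:ledger}
Consider a run of round $k$, and let $\mathcal H$ be the history before it, including its planned length. Then $\E[\cosh(uZ_i^sI_i)\mid\mathcal H]\le2x_k$ for all $i$ and $s$. Moreover, $B=\sup_i\E[\|Z_i\|_1\mid\mathcal H]$ satisfies $\E B\le7\Lambda(x_k)/\eta$, where $B=0$ if the run never starts.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{lemma}[Random timing spreads the deficit]\label{lem:shift}
Fix one of the two runs of round $k$, and an index $j$ counted from the start of the stage. Let $\xi$ be the change of $\sum_sZ^s$ in episode $j$ if that episode belongs to the run, and zero otherwise. Then $|\E\xi|\le42\Lambda(x_k)/(\eta x_k)$.
\end{lemma}
\begin{proof}
Every run starts at $s^\circ$ with a zero ledger. Its law depends on the past only through the stored data, and these come from main runs alone. We may therefore generate the stage in a different order. First generate the initial trip home and the main runs, each with its subsequent trip home, stopping if a main run closes. Then generate the trial runs and their trips home, conditionally independently, from the corresponding stored data. Finally interleave the pieces, and cut the sequence at the end of the first closing.

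Condition on the initial trip and on the main runs of rounds before $k$ with their trips. Call this information $\mathcal G$. If one of these runs closes, then $\xi=0$, so suppose none does. Let $W_i$ be the duration of trial run $i$ together with its trip home, with $W_i=\infty$ if that run closes. Given $\mathcal G$, the variables $W_0,\dots,W_k$ are independent.

For $h:\mathbb Z\to\mathbb R$, write $\TV(h)=\sum_t|h(t)-h(t-1)|$. Then $\TV(h*f)\le\|h\|_1\TV(f)$. Let $a_n$ be the conditional probability that trial run $i$ does not close when $U_i=n$. The steps of a run do not depend on its planned length, so $a_n$ is nonincreasing. A trip home takes exactly one episode with probability at least $\kappa$, from any state. Hence the mass function of $W_i$ on $\mathbb Z$ can be written as $f_i+f_i'$, where
\[
f_i(n+1)=\frac{\kappa a_n}{N_i}\quad(1\le n\le N_i),\qquad f_i'\ge0,\qquad\|f_i'\|_1\le1-\kappa,
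\]
and $f_i$ vanishes elsewhere. By monotonicity, $\TV(f_i)\le2\kappa/x_i$.

Let $h_i$ be the mass function of $W_0+\dots+W_i$ on $\mathbb Z$, and let $h_{-1}$ be the unit mass at zero. Then
\[
\TV(h_i)\le\frac{2\kappa}{x_i}+(1-\kappa)\TV(h_{i-1}),\qquad\TV(h_{-1})=2 .
\]
Since $(1-\kappa)(1+\kappa/2)\le1-\kappa/2$, induction gives $\TV(h_i)\le4/x_i$ for $i\ge0$.

Let $\tau$ be the number of episodes before the chosen run. Given $\mathcal G$, it is independent of that run. Its mass function $h$ is a translate of $h_{k-1}$ for the trial run, and of $h_k$ for the main run. In both cases $\TV(h)\le6/x_k$. Put $z_i=\E[\sum_sZ_i^s\mid\mathcal G]$, so that $z_0=0$. Summation by parts gives
\[
\E[\xi\mid\mathcal G]=\sum_{i\ge1}h(j-i)(z_i-z_{i-1})=\sum_{i\ge1}\big(h(j-i)-h(j-i-1)\big)z_i ,
\]
where both sums are finite. The absolute value is at most $(6/x_k)\sup_i|z_i|$. The proof of Lemma~\ref{lem:ledger} uses only the rules of a run and the bound $\delta_k$, so it also applies to the runs as generated here. Thus $\E\sup_i|z_i|\le7\Lambda(x_k)/\eta$.
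\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} We prove a stronger claim by induction on $j$, for all $m$ and all starting states at once. If the algorithm is started at stage $m$, then
\begin{equation}\label{eq:induct}
\Pr(Y_j=1)\ge\alpha+\gamma\min\{1,\psi_m(j)/4\}.
\end{equation}
Write $\psi=\psi_m(j)$. Round $k$ is preceded by at least $1+\sum_{i<k}x_i\ge x_k$ episodes. Every run of stage $m$ begun by episode $j$ therefore has $x_k\le j$ and $\rho\ge\min(1,\psi)$.

\textbf{Case 1: $\psi\ge1$.} Only $\pi_0$ is used up to episode $j$, so \eqref{eq:induct} holds. This covers $j=1$.

\textbf{Case 2: $\psi<1$.} Let $k_*$ be the least $k$ with $x_k\ge\kappa^2j/50$. Call the runs of stage $m$ in rounds $k\ge k_*$ \emph{late}, and its other runs \emph{early}. Let $\xi_j$ be the change of $\sum_sZ^s$ in episode $j$ if it belongs to a late run, and zero otherwise. Let $\mathcal E$ be the event that episode $j$ is an ordinary episode of an early run. We bound the conditional mean of $Y_j-\alpha+\xi_j$ in each possible situation.
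\begin{itemize}
\item If stage $m$ ended at episode $t<j$, induction and $\psi_{m+1}(j-t)\ge2\psi$ give at least $\gamma\psi/2$.
\item If the agent is going home or is already closing, we get at least $\gamma/2$.
\item In a valid ordinary episode of a late run, the reserve branch gives at least $\gamma$. The cautious branch gives at least zero by \eqref{eq:cautious}. The balanced branch has $Y_j-\alpha+\xi_j=(1-\chi)Y_j\ge0$. The closing branch gives at least $\gamma/2$. The total is at least $\rho\gamma\ge\gamma\psi$.
\item On $\mathcal E$ we get at least $-1$. In an invalid episode of a late run we get at least $-2$.
\end{itemize}
Combining these bounds,
\begin{equation}\label{eq:balance}
\Pr(Y_j=1)-\alpha\ge\frac{\gamma\psi}2-\E\xi_j-6\sum_{k\ge k_*}\delta_k-2\Pr(\mathcal E).
\end{equation}
Lemma~\ref{lem:shift}, the monotonicity properties of $\Lambda$, and $(1+\kappa/2)^{-1/2}\le1-\kappa/6$ give
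\[
\E\xi_j+6\sum_{k\ge k_*}\delta_k\le\sum_{k\ge k_*}\frac{85\Lambda(x_k)}{\eta x_k}
\le\frac{510\Lambda(x_{k_*})}{\kappa\eta x_{k_*}}\le\frac{25500\Lambda(j)}{\kappa^3\eta j}.
\]

The event $\mathcal E$ is empty if $k_*=0$. Otherwise $k_*\le\sum_{k<k_*}x_k\le3\kappa j/50$, so early runs contain fewer than $j/4$ ordinary episodes. On $\mathcal E$, at most $2k_*$ trips home must therefore take more than $3j/4$ episodes in total. Their duration is stochastically dominated by a sum of $2k_*$ independent geometric variables with parameter $\kappa$. That sum has mean below $j/4$ and variance at most $3j/(25\kappa)$. Chebyshev's inequality gives $2\Pr(\mathcal E)\le1/(\kappa j)$.

The subtracted terms in \eqref{eq:balance} thus total at most $2^{15}\Lambda(j)/(\kappa^3\eta j)=\gamma\psi/4$. This proves \eqref{eq:induct}.

\emph{Part (ii).} Summing \eqref{eq:invalid} over $m$ shows that all episodes are valid with probability at least $1-\delta$. In a valid episode, the balanced branch satisfies $\phi$ with probability at least $\alpha-\eta-3b/2\ge\alpha-2\eta$, by \eqref{eq:weights} and Lemma~\ref{lem:one}(a). Every other kind of valid episode does so with probability at least $\alpha$.

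\emph{Parts (iii) and (iv).} See the appendix.
\end{proof}

\section{Lower Bound Results}\label{sec:cases}

Five small cases compare Theorem~\ref{thm:main} with \cite{lin} and show where it cannot be strengthened. All have resets, $T=1$, $\alpha=1/2$ and two actions. In Cases 1--4, action $i\in\{0,1\}$ has return $i$ and satisfies $\phi$ with probability $q_i$. Four successor states, one for each combination of reward and label, realize this. The baseline is action $0$.

\textbf{Case 1: the earlier switching rule can have linear regret.} Let $q_0=1$ and $q_1=3/4$, so that $V=1$. The rule of \cite{lin} uses the baseline with probability at least $\min(1,\alpha/Pr_{low})$, where $Pr_{low}\le1$ is its confidence bound. Its regret is therefore at least $K/2$.

\textbf{Case 2: a known margin is necessary.} Let $q_1=0$, and suppose an algorithm satisfies \eqref{eq:goal} for all $q_0\in(1/2,3/4]$. The probability of action $1$ in episode $j$ is a polynomial in $q_0$, and it is at most $1-1/(2q_0)$ on this interval. It therefore vanishes at $q_0=1/2$. The laws of the first $j$ episodes are mutually absolutely continuous for $q_0\in(0,1)$, so it also vanishes at $q_0=3/4$. There $V=1/3$, and the regret is $K/3$.

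\textbf{Case 3: the tolerance in (ii) cannot be zero.} Let $q_1=0$ and $\delta\le1/4$. Suppose an algorithm has $\Pr(p_j\ge\alpha\text{ for all }j\le K)\ge1-\delta$ for every $q_0\in[5/8,3/4]$. We show that on the fixed regular instance $q_0=3/4$,
\[
\Reg(K)\ge\sqrt K/18-\delta K .
\]
Let $y_j$ be the conditional probability of action $0$, so that $\Reg(K)=\E\sum_{j\le K}(y_j-2/3)$. Put $\tilde q=3/4-1/(8\sqrt K)$. Under $q_0=\tilde q$, with probability at least $3/4$, all $j\le K$ satisfy
\[
y_j\ge\frac1{2\tilde q}\ge\frac23+\frac1{9\sqrt K}.
\]
The relative entropy between the two laws of $K$ episodes is at most $K(3/4-\tilde q)^2/(\tilde q(1-\tilde q))\le1/12$. By Pinsker's inequality, the displayed event has probability at least $1/2$ under $q_0=3/4$. Also, all terms $y_j-2/3$ are nonnegative except on an event of probability at most $\delta$. The bound follows.

With $\delta=1/K$, the guarantee used in \cite{liu,bura,yu,stradi,zuo} thus forces regret $\Omega(\sqrt K)$ on this instance. With the same $\delta$ and any fixed $\eta_0$, Alg.~\ref{alg:main} has regret $O(\log K)$.

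\textbf{Case 4: irregular thresholds must be excluded from (iv).} Let $q_0=3/4$, and suppose \eqref{eq:goal} holds for all $q_1\in(1/4,1/2]$. We show that at $q_1=1/2$,
\[
\Reg(K)\ge\tfrac1{30}\sqrt{K/(2+\log K)} .
\]
Put $r=2+\log K$ and $\varepsilon=1/(4\sqrt{rK})$. For $j\le K$, let $y$ and $\tilde y$ be the probabilities of action $0$ in episode $j$ under $q_1=1/2$ and $q_1=1/2-\varepsilon$. Requirement \eqref{eq:goal} gives $\tilde y\ge\varepsilon/(1/4+\varepsilon)\ge2\varepsilon$. Under $q_1=1/2$, each factor of the likelihood ratio has conditional $r$th moment at most $\cosh(2\varepsilon r)\le e^{2\varepsilon^2r^2}$. H\"older's inequality gives $\tilde y\le e^{1/8}y^{1-1/r}$. Since $\log(1/\varepsilon)\le2(r-1)$, we obtain $y\ge\varepsilon^{r/(r-1)}\ge e^{-2}\varepsilon$. At $q_1=1/2$ the regret of episode $j$ equals $y$, and summing proves the bound.

\textbf{Case 5: the rate $\log K$ is optimal.} Let $\phi$ always hold, and let each action lead to a state of reward one or zero with unknown probabilities. These instances are regular and form the two-armed Bernoulli bandit. By Lai and Robbins \cite{lai}, an algorithm with regret $o(K^a)$ for all $a>0$ on every such instance has regret $\Omega(\log K)$ whenever the two means are distinct and lie in $(0,1)$.

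\section{Conclusion}

We showed that a BTL constraint can be met with the desired probability in every episode, with no confidence qualification, at polylogarithmic cost in expected reward for all but finitely many thresholds. The guarantee \eqref{eq:goal} averages over the learning history. Conditionally on that history, we obtain the threshold up to any fixed tolerance, or with no tolerance at the $\tilde O(\sqrt K)$ cost of Theorem~\ref{thm:warm}. Our constants are large, the gaps $d$ and $\Delta$ can be very small, and we have not tested the algorithm numerically. We do not know whether the second logarithm is needed without resets.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:est}.}
(a) The recorded successors of a pair $(s,a)$ can be viewed as an initial segment of an i.i.d.\ sequence. Fix a successor with probability $p>0$ and a sample size $i\le nT$, and let $\hat p$ be the empirical frequency. If $\hat p-\sqrt{2\iota\hat p/i}>p$, then $\hat p>p$, and the binary relative entropy satisfies
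\[
\mathrm{kl}(\hat p,p)\ge\frac{(\hat p-p)^2}{2\hat p}>\frac\iota i .
\]
By Chernoff's bound this has probability at most $e^{-\iota}$. There are at most $Dn$ choices of pair, successor and sample size. Successors with $p=0$ are never observed.

(b) The $i$th recorded visit to a pair occurs in an episode that began with count at least $i-T$. The first $T$ visits contribute at most $T$. By \eqref{eq:beta}, the others contribute at most
\[
\int_0^\infty\Big(\sqrt{2\Gamma\iota/x}-\theta/T\Big)_+dx=\frac{2\Gamma\iota T}{\theta}.
\]
Sum over the $|S||A|$ pairs. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:ledger}.}
Let $F(z)=\cosh(uz)$. We first show that, in each valid cautious, balanced or closing episode, the updated entry moves from $z$ to a value $z'$ with
\begin{equation}\label{eq:drift}
\E F(z')\le F(z)+u^2\big(2-F(z)\big).
\end{equation}
If shrinking brings the entry to zero, this holds because the right side is at least one. In every other case, $|z'-z|\le1$ and
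\[
\mathrm{sign}(z)\,\E(z'-z)\le-\eta/2\qquad\text{whenever }z\ne0 .
\]
For shrinking this is immediate. For a balanced episode, \eqref{eq:weights} and Lemma~\ref{lem:one}(a) give $c(\mu_\uparrow)\ge\alpha+\eta-3\eta/8$ and $c(\mu_\downarrow)\le\alpha-\eta$, as required. Taylor's theorem, with $u\eta/2=2u^2$ and $e^u\le2$, yields
\[
\E F(z')\le F(z)-2u^2|\sinh(uz)|+u^2F(z).
\]
Now $|\sinh|\ge\cosh-1$ gives \eqref{eq:drift}.

Put $F_i=F(Z_i^sI_i)$. The indicator $I_{i+1}$ is known before episode $i+1$, and $F_{i+1}=1$ if it is zero. By \eqref{eq:drift}, the conditional mean of $F_{i+1}-F_i$ is always at most $u^2\le1/16$. After the planned length $n\le N_k$, the sequence $F_i$ cannot increase. Hence $\E[F_i\mid\mathcal H]\le1+N_k/16\le2x_k$ for all $i$. Jensen's inequality gives
\[
\E[|Z_i^s|I_i\mid\mathcal H]\le\frac{\log(4x_k)}u\le\frac{4(2+\log x_k)}\eta .
\]

With resets only one entry is used. Before the planned length it is left without an update only if the reserve coin succeeds, or if the run has closed and the entry is zero. With $a=(1-\rho)u^2$, we therefore have
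\[
\E[F_{i+1}\mid\text{past}]\le(1-a)F_i+2a\qquad(i<n).
\]
For closing episodes after the first, this follows by averaging \eqref{eq:drift} with $F_{i+1}\le F_i$. Thus $\E[F_i\mid\mathcal H]\le2$ for all $i$, and $\E[|Z_i^s|I_i\mid\mathcal H]\le(\log4)/u\le6/\eta$.

In both settings, $\E[\|Z_i\|_1I_i\mid\mathcal H]\le6\Lambda(x_k)/\eta$. Since $\|Z_i\|_1\le N_k$ always,
\[
B\le6\Lambda(x_k)/\eta+N_k\Pr(\text{the run is invalid}\mid\mathcal H).
\]
Take expectations and use $N_k\delta_k\le1$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(iii) and (iv).}

\emph{Step 1: the relevant stages and rounds.} Closing requires $b\le\eta/4$. The value $b$ is at least the probability of entering the sink on the first transition. Within $K$ episodes, \eqref{eq:beta} therefore gives $b\ge\min(1,\sqrt{2/(TK)})$. Every stage begun by episode $K$ consequently has
\begin{equation}\label{eq:eta}
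\eta_m\ge\min\{\eta_0,(TK)^{-1/2}\}.
\end{equation}
There are $O(L)$ such stages. Fix one of them, and condition on the history at its start. Only rounds with $x_k\le K$ matter. There are $O(L/\kappa)$ of them, and their parameters satisfy $\iota\lesssim L$.

\emph{Step 2: pricing the ledger.} If episode $j$ changes the ledger from $Z$ to $Z'$, define its \emph{cost} as
\[
V_{\sigma_j}-r_j+\sum_s\lambda_s(Z'^s-Z^s).
\]
The sum is zero during trips home. Within a run it telescopes. Hence the regret of the run up to episode $K$ exceeds its total cost by at most $\|Z_i\|_1/\gamma$, where $i$ is the number of episodes left until $K$ when the run starts. This index is known at the start of the run. By Lemma~\ref{lem:ledger}, the expected excess over the whole stage is $O(\Lambda(K)L/(\gamma\kappa\eta))$.

\emph{Step 3: overhead.} Trips home have expected total cost $O(L/\kappa^2)$. Reserve episodes have expected total cost at most
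\[
\sum_k2N_k\psi_m(x_k)\lesssim\frac{\Lambda(K)L}{\gamma\kappa^4\eta}.
\]
An invalid episode costs at most $2/\gamma$, and the expected number of these is at most $\sum_k2N_k\delta_k\lesssim L/\kappa$.

Closing happens at most once in the stage. If it starts from an entry $z$, it lasts at most $1+2|z|/\gamma$ episodes, each of cost at most $2$. Let $M$ be the maximum of $|Z_i^s|I_i$ over all relevant runs, all $1\le i\le N_k$ and all $s$. Jensen's inequality and Lemma~\ref{lem:ledger} give
\[
\cosh(u\,\E M)\le|S|\sum_k4N_kx_k\lesssim|S|K^2/\kappa,
\]
so $\E M\lesssim L/\eta$. Taking $z=0$ if no relevant run closes, we get $\E|z|\le\E M+\sum_k2N_k\delta_k\lesssim L/\eta+L/\kappa$.

Altogether, Steps 2 and 3 contribute
\begin{equation}\label{eq:overhead}
O\Big(\frac{\Lambda(K)L}{\gamma\kappa^4\eta_m}\Big).
\end{equation}

\emph{Step 4: valid cautious and balanced episodes.} Here expectations are conditional on the past and on the branch taken. A cautious episode has $b>\eta/4$, so
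\[
\frac\eta{2\gamma}\le1-y=y\,\frac{b+\eta/2}{\gamma-\eta/2}\le\frac{6yb}\gamma .
\]
By Lemma~\ref{lem:one}(b), its expected cost is at most $(1-y)+yb+\eta/(2\gamma)\le13yb/\gamma$.

The expected cost of a balanced episode is exactly the gap of the mixture played. By \eqref{eq:weights} this is at most $\frac32g(\mu)\le3b/\gamma$, and Lemma~\ref{lem:one}(c) applies with $y=1/2$. In both branches, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:cost}
\E[\text{cost}]\le\frac{13yb}{\gamma},\qquad y(b-\theta)_+\le\E X^\theta .
\end{equation}

To sum $X^\theta$, generate the stage as in the proof of Lemma~\ref{lem:shift}. By Lemma~\ref{lem:est}(b), the cautious and balanced episodes of the relevant main runs contribute $O(DL/\theta)$. Given the stored data, each trial run is distributed as an initial segment of the main run of the same round. As $X^\theta\ge0$, the trial runs contribute no more in expectation. Cutting the sequence only removes terms. Thus, over the cautious and balanced episodes of the stage up to episode $K$,
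\begin{equation}\label{eq:sumX}
\E\sum X^\theta\lesssim DL/\theta .
\end{equation}

\emph{Step 5: proof of (iii).} We may assume $K\ge DL$, since otherwise $\Reg(K)\le K$ suffices. By \eqref{eq:cost} and \eqref{eq:sumX}, the episodes of Step 4 cost $O((K\theta+DL/\theta)/\gamma)$ per stage. Choose $\theta=\sqrt{DL/K}$, add \eqref{eq:overhead}, and sum over the $O(L)$ stages. By \eqref{eq:eta}, $\sum_m1/\eta_m\lesssim\sqrt{TK}+1/\eta_0$. This gives (iii).

\emph{Step 6: proof of (iv).} In stage $m$ take $\theta_m=\min\{\theta_*,\eta_m/8\}$. If a valid balanced episode has $b\le2\theta_m$, then $g(\mu)=0$ by Lemma~\ref{lem:one}(d), so its expected cost is zero. Every other episode of Step 4 has $b>2\theta_m$, and hence $b\le2(b-\theta_m)$. By \eqref{eq:overhead}--\eqref{eq:sumX}, the expected regret of the stage, given that it starts, is
\begin{equation}\label{eq:stage}
O\Big(\frac{DL}{\gamma\theta_m}+\frac{\Lambda(K)L}{\gamma\kappa^4\eta_m}\Big).
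\end{equation}

Let $m_*$ be the first index with $\eta_{m_*}\le8\theta_*$. Then $\eta_{m_*}>4\theta_*$ and $m_*\lesssim\log(1/\theta_*)$. For $m\le m_*$ we have $\theta_m\ge\theta_*/2$, so the sum of \eqref{eq:stage} over these stages obeys (iv).

For $m\ge m_*$, a valid episode with $b\le\eta_m/4\le2\theta_*$ has $w\ge d/2\ge2\eta_m$, by Lemma~\ref{lem:one}(d). Such a stage can therefore end only if it has an invalid episode. By \eqref{eq:invalid}, this has probability at most $1/4$. Stage $m_*+t$ is thus reached with probability at most $4^{-t}$, while its bound \eqref{eq:stage} is $2^t$ times that of stage $m_*$. Summing over $t$ completes the proof. \qed

\end{document}
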